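\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ds}{d_\star}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\LS}{\mathtt{LS}}
\newcommand{\Est}{\mathtt{Estimate}}

\title{Pure Exploration with Adaptive Embeddings: The Price of Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure exploration when, for every $d$, a known $d$-dimensional embedding approximates the reward function with uniform error $\gamma_d$. In this model, Zhu et al.\ (2021) find an $\eps$-optimal arm among $K$ arms with about $\deff\,\eps^{-2}\log(K/\delta)$ samples, where $\deff$ is an effective dimension. For combinatorial or discretized arm sets, $\log K$ can itself be a power of $1/\eps$. Under the same assumptions, we give an algorithm that retains their instance-dependent guarantee and replaces $\deff\log K$ by an explicit quantity that stays bounded as $K$ grows. For every error profile $(\gamma_d)$, this quantity is optimal for fixed designs up to logarithmic factors in the sample size and the accuracy. For $\gamma_d=d^{-\alpha}$, constant confidence and any number of arms, the sample complexity is $\widetilde O(\eps^{-2-e(\alpha)})$, where $e(\alpha)$ equals $\frac1\alpha+\frac2{2\alpha-1}$ on $(\frac12,1]$, $\frac3{2\alpha-1}$ on $[1,2]$, and $\frac2\alpha$ on $[2,\infty)$. The last rate is optimal among all algorithms, adaptive or not. The main tool, derived from Pisier's $K$-convexity inequality, uses coarse embeddings to compress the arm set before a fine embedding is fitted.
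\end{abstract}

\section{Introduction}

In bandit pure exploration \cite{even}, a learner draws noisy rewards from a set of arms and must name a nearly optimal one. When the arms are too numerous to try one by one, the learner relies on features, and the features rarely describe the rewards exactly.

Zhu et al.\ \cite{zhu} proposed a general treatment of this situation. The learner has one embedding of each dimension $d$, with known approximation error $\gamma_d$. Least squares can amplify this error by $\sqrt d$, so their algorithm works in a dimension $\deff$ at which $\sqrt d\,\gamma_d$ has fallen to order $\eps$. It then takes a union bound over the $K$ arms, which costs $\deff\,\eps^{-2}\log K$ samples. The factor $\log K$ is harmless for small arm sets. It is polynomially large when the arms are subsets, paths, or points of a high-dimensional grid, and it is infinite for a continuum.

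In this paper we determine what should replace this factor. Embeddings of dimension below $\deff$ may be too inaccurate to eliminate any arm, but we show that they are still useful. After a regression of variance $O(r)$, every arm can be replaced by a random arm that carries only about $r\gamma_r/\eps$ nats of information about it. The next embedding then pays for this information in place of $\log K$.

\subsection{Contribution and Outline}

\begin{itemize}
\item In Section~\ref{sec:main}, we improve the main theorem of \cite{zhu} with no further assumption. Our bound (Theorem~\ref{thm:main}) is at most a constant times theirs on every instance. In the worst case it replaces $\deff\log K$ by a quantity $H$ that is read off from the error profile.
\item In Section~\ref{sec:poly}, we evaluate $H$ for $\gamma_d=d^{-\alpha}$. The exponent changes form at $\alpha=1$ and at $\alpha=2$. For every $\alpha>1$ it is strictly smaller than the exponent obtained by combining \cite{zhu} with a net of the arms.
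\item In Section~\ref{sec:lower}, we prove lower bounds. Our worst-case bound is nearly optimal among fixed designs for every profile. It is nearly optimal among all algorithms when $d^2\gamma_d$ is nonincreasing and $K$ is large. For slower decay we do not settle the adaptive rate; Section~\ref{sec:conc} states the remaining gap.
\end{itemize}

\subsection{Related Work}

Experimental design for pure exploration in linear bandits goes back to Soare et al.\ \cite{soare}, and the elimination scheme that we use is that of Fiez et al.\ \cite{fiez}. Katz-Samuels et al.\ \cite{ks} replace the union bound by a Gaussian width. Maiti et al.\ \cite{maiti} show that a Gaussian width characterizes fixed designs; in dimension $d$ its square is at most of order $d\min\{d,\log K\}$. They also show that adaptivity can save a polynomial factor on a union of orthogonal balls. These results concern one exactly specified linear model.

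The $\sqrt d$ amplification of misspecification is due to Du et al.\ \cite{du} and Lattimore et al.\ \cite{lsw}. The same factor appears in noiseless recovery in the uniform norm \cite{krieg}. Camilleri et al.\ \cite{cam} treat misspecified kernel bandits, and Zhu, Katz-Samuels and Nowak \cite{zkn} select among embeddings; both keep the union bound over arms. Maran and Szepesv\'ari \cite{maran} reduce the amplification for kernels with additional spectral structure. We assume no such structure, and we claim no improvement over methods that exploit it. In the general model, the best bound we can obtain from earlier techniques comes from thinning the arms to a net and then applying \cite{zhu}. We use it as our baseline.

Our proofs borrow several ideas. Gaussian channels are used to decompose a measure at low information cost by Eldan \cite{eldan} and by El Alaoui and Montanari \cite{eam}. Dong and Van Roy \cite{dvr} replace the entropy of the optimal arm by a rate-distortion quantity. Passing to linear estimators on a convex class by a minimax argument follows Donoho \cite{donoho}. Our hard instances combine orthogonal blocks as in \cite{maiti}, nearly orthogonal features as in \cite{du,lsw}, and set systems with small intersections \cite{nw}. To our knowledge, the compression lemma (Lemma~\ref{lem:comp}), the quantity $H$ and the resulting rates are new.

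\section{Problem setting}\label{sec:setting}

There is a set $\cX$ of $K\ge2$ arms and an unknown function $h:\cX\to[-1,1]$. Pulling $x$ returns $h(x)$ plus independent, centered, $1$-sub-Gaussian noise. Let $x_\star$ be a maximizer of $h$, let $\Delta_x=h(x_\star)-h(x)$, and let $\Delta_{\min}=\min_{x\ne x_\star}\Delta_x$. Given $\eps\in(0,1]$ and $\delta\in(0,1)$, the learner must return an arm with $\Delta_x\le\eps$ with probability at least $1-\delta$.

For every $d\ge1$ the learner knows a map $\psi_d:\cX\to\R^d$ and a number $\gamma_d\ge0$, written $\widetilde\gamma(d)$ in \cite{zhu}. Let $V_d=\{\langle\psi_d(\cdot),\theta\rangle:\theta\in\R^d\}$. The assumption is that $h$ belongs to
\[
\cF=\Big\{f:\cX\to[-1,1]\ :\ \min_{v\in V_d}\|f-v\|_\infty\le\gamma_d\text{ for all }d\Big\},
\]
and that $\inf_d\sqrt d\,\gamma_d=0$. The set $\cF$ is compact, convex and symmetric. The spaces $V_d$ need not be nested.

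\textbf{Notations.} The letter $C$ denotes absolute constants. For a distribution $\lambda$ on $\cX$, let $\langle f,f'\rangle_\lambda=\sum_x\lambda_xf(x)f'(x)$, with seminorm $\|\cdot\|_\lambda$, and let $A_d(\lambda)=\sum_x\lambda_x\psi_d(x)\psi_d(x)^\top$. We define $\|y\|^2_{A^{-1}}$ by the pseudo-inverse if $y$ is in the range of $A$, and as $\infty$ otherwise. For $S\subseteq\cX$ put
\[
\tau_d(S)=\min_\lambda\max_{x,x'\in S}\|\psi_d(x)-\psi_d(x')\|^2_{A_d(\lambda)^{-1}},\qquad
\rho^\star_d(\eps)=\min_\lambda\max_{x\ne x_\star}\frac{\|\psi_d(x_\star)-\psi_d(x)\|^2_{A_d(\lambda)^{-1}}}{\max\{\Delta_x,\eps\}^2}.
\]
The Kiefer--Wolfowitz theorem \cite{kw} gives $\tau_d(S)\le4d$. The \emph{capacity} of a stochastic matrix $M$ is
\[
\capa(M)=\min_q\max_x\KL(M(x,\cdot)\,\|\,q).
\]
It is at most the logarithm of the number of columns. A matrix whose columns are indexed by $S$ acts on functions through their restriction to $S$.

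\textbf{The bound to be improved.} Fix a rounding parameter $\zeta\in[1/10,1/4]$. Following \cite{zhu}, let
\[
\deff(\eps)=\min\Big\{d:\big(16+8\sqrt{(1+\zeta)\tau_d(\cX)}\big)\gamma_d\le\eps\Big\},\qquad d_k=\deff(2^{2-k}),\qquad\rho_k=\rho^\star_{d_k}(2^{2-k}).
\]
Theorem 1 of \cite{zhu} bounds the sample complexity by
\begin{equation}\label{eq:old}
C\sum_{k=1}^{\lceil\log_2(2/\eps)\rceil}\Big(k\rho_k\log\frac{k^2K^2}{\delta}+d_k\Big).
\end{equation}
That paper takes $\psi_d(\cX)$ to span $\R^d$. Averaging over $x,x'\sim\lambda$ then shows $\tau_d(\cX)\ge2(d-1)$, so our condition $\inf_d\sqrt d\,\gamma_d=0$ is their requirement that $\deff$ be finite.

\section{Pure exploration with multiscale compression}\label{sec:main}

For an accuracy $u>0$, define
\[
D(u)=\min\{d:\gamma_d\le u\},\qquad \ds(u)=\min\{d:\sqrt d\,\gamma_d\le u\},\qquad L(u)=\log(e\,\ds(u)/u).
\]
In dimension $D$ the rewards can be represented to accuracy $u$. In dimension $\ds\ge D$ the error stays of order $u$ even after amplification. We always have $\deff(\eps)\le\ds(\eps/34)$, and for spanning embeddings also $\deff(\eps)\ge\ds(\eps/8)$. Our complexity measure depends on the whole profile between these two dimensions.

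\begin{definition}\label{def:H}
A pair of integers $(R,m)$ with $1\le m\le R$ is \emph{$u$-admissible} if
\[
\gamma_d>u\,\min\Big\{1,\ \max\Big\{\frac md,\frac1{\sqrt d}\Big\}\Big\}\qquad\text{for all }1\le d<R .
\]
We set $H(u)=\max\{Rm:\ (R,m)\text{ is $u$-admissible and }2^m\le K\}$.
\end{definition}

An admissible pair has $R\le\ds$ and $m\le D$. The pairs $(\ds,1)$ and $(D,m)$ with $m\le D$ are admissible. Hence
\begin{equation}\label{eq:Hbounds}
\ds(u)\le H(u)\le\ds(u)\min\{D(u),\log_2K\}.
\end{equation}
The functions $D,\ds,L,H$ are nonincreasing in $u$.

\subsection{Algorithm and analysis}

Algorithm~\ref{alg:elim} is the usual elimination loop. All the new work is in the subroutine $\Est$.

\begin{algorithm}[ht]
\caption{Arm Elimination with Multiscale Compression}\label{alg:elim}
\begin{algorithmic}[1]
\STATE Set $S_1=\cX$.
\FOR{$k=1,\dots,\lceil\log_2(2/\eps)\rceil$, as long as $|S_k|>1$}
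\STATE Compute $\widehat h=\Est(S_k,2^{-k},\delta/(2k^2))$.
\STATE Set $S_{k+1}=\{x\in S_k:\max_{S_k}\widehat h-\widehat h(x)<2^{-k}\}$.
\ENDFOR
\STATE Return any remaining arm.
\end{algorithmic}
\end{algorithm}

The subroutine rests on two ways of compressing arms. The first is a standard net.

\begin{lemma}[Net]\label{lem:net}
Let $u\le1$ and $S\subseteq\cX$. There are a subset $S^\circ\subseteq S$ with $|S^\circ|\le(3/u)^{D(u)}$ and a stochastic matrix $M_0\in\{0,1\}^{S\times S^\circ}$ such that $|f(x)-M_0f(x)|\le4u$ for all $f\in\cF$ and $x\in S$.
\end{lemma}

The second is our main tool. It writes the reward of each arm as the reward of a random surrogate arm plus a linear correction. The surrogate reveals little about the original arm, and the correction is as cheap to estimate as an $r$-dimensional linear model.

\begin{lemma}[Compression]\label{lem:comp}
Let $\ds=\ds(u)$, let $1\le r<\ds$, and let $\max\{\gamma_r,\sqrt r\,\gamma_{\ds}\}\le b\le1$. For every nonempty $S\subseteq\cX$ there are a distribution $\lambda$ on $S$, a stochastic matrix $M\in\R^{S\times S}$ and a matrix $T\in\R^{S\times S}$ such that
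\begin{enumerate}
\item[(a)] $|f(x)-Mf(x)-Tf(x)|\le10b$ for all $f\in\cF$ and $x\in S$;
\item[(b)] $|Tf(x)|^2\le40r\|f\|_\lambda^2$ for all $f\in\R^S$ and $x\in S$;
\item[(c)] $\capa(M)\le C\,\dfrac{r\gamma_r}{b}\,\log(e\ds)\log(er/b^2)$.
\end{enumerate}
\end{lemma}

We apply Lemma~\ref{lem:comp} along a ladder of dimensions on which $r\gamma_r$ decreases. Fix $u\le1$ and write $D,\ds$ for $D(u),\ds(u)$. Call $r\in[D,\ds)$ a \emph{record} if $r\gamma_r\le d\gamma_d$ for all $D\le d\le r$. From each interval $[2^iD,2^{i+1}D)$ that contains a record, keep the largest one. This gives $r_1<\dots<r_J$, with $J=0$ if $D=\ds$. Put
\begin{equation}\label{eq:ladder}
r_{J+1}=\ds,\qquad b_j=u\max\Big\{\frac D{r_j},\sqrt{\frac{r_j}{\ds}},\frac1J\Big\}\quad(1\le j\le J).
\end{equation}

In Algorithm~\ref{alg:est}, $\LS(d,\lambda,N)$ rounds the design $\lambda$ to $N\ge C_0d$ fresh pulls and returns a least-squares fit in $V_d$. The rounding and the absolute integer constant $C_0$ are recalled in Appendix~\ref{app:support}.

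\begin{algorithm}[ht]
\caption{$\Est(S,\omega,\delta)$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Set $u=\omega/2000$, $\ell=\log(4/\delta)$, $d=\deff(4\omega)$ and $\tau=\tau_d(S)$. Let $\lambda_0$ attain $\tau_d(S)$.
\STATE Take $(S^\circ,M_0)$ from Lemma~\ref{lem:net}. For $1\le j\le J$, take $(\lambda_j,M_j,T_j)$ from Lemma~\ref{lem:comp} applied to $S^\circ,r_j,b_j$. For $0\le j\le J$, set $c_j=\capa(M_j)$ and $P_j=M_0M_1\cdots M_j$.
\STATE Let $p$ be the first index with $c_p\le\ell$, or $p=J$ if there is none. Set
\[
N_0=C_0d+\Big\lceil\frac{40\tau(2c_p+\ell)}{\omega^2}\Big\rceil,\qquad
N_j=C_0\ds+\Big\lceil\frac{100\,r_j(c_{j-1}+\ell+\log J)}{b_j^2}\Big\rceil\quad(1\le j\le p).
\]
\STATE If it lowers $\sum_{j=0}^pN_j$, switch to the \emph{direct plan}: $p=0$, $P_0=I$, $c_0=\log K$, with $N_0$ recomputed.
\STATE Compute $\widehat v_0=\LS(d,\lambda_0,N_0)$, and $\widehat v_j=\LS(\ds,\lambda_j,N_j)$ for $1\le j\le p$.
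\STATE Return $\widehat h=P_p\widehat v_0+\sum_{j=1}^pP_{j-1}T_j\widehat v_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\bar\eps=\min\{1,\max\{\eps,\Delta_{\min}\}\}$ and $u_k=2^{-k}/2000$. With probability at least $1-\delta$, Algorithm~\ref{alg:elim} returns an $\eps$-optimal arm after at most
\begin{equation}\label{eq:new}
C\sum_{k=1}^{\lceil\log_2(2/\bar\eps)\rceil}\Big(\rho_k\log\frac{2k^2}\delta+\min\big\{\rho_k\log K,\ 4^kL(u_k)^6H(u_k)\big\}+d_k\Big)
\end{equation}
pulls. With $\bar u=\bar\eps/8000$, this is at most
\begin{equation}\label{eq:worst}
C\,\frac{\deff(\bar\eps)\log(1/\delta)+L(\bar u)^6H(\bar u)}{\bar\eps^{\,2}}.
\end{equation}
\end{theorem}

The quantities $d_k$ and $\rho_k$ are the same in \eqref{eq:old} and \eqref{eq:new}. Thus \eqref{eq:new} is at most a constant times \eqref{eq:old}, term by term. The substantive change is the second entry of the minimum, which by \eqref{eq:Hbounds} is bounded uniformly in $K$. The theorem follows from a guarantee for one call of the subroutine.

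\begin{proposition}\label{prop:est}
Let $\omega\le1$, and let $d,\tau,u$ be as in Algorithm~\ref{alg:est}. The pulls of $\Est(S,\omega,\delta)$ do not depend on the observed rewards, and their number is at most
\[
C\Big(\omega^{-2}\tau\log(2/\delta)+\omega^{-2}\min\{\tau\log K,\ L(u)^6H(u)\}+d\Big).
\]
With probability at least $1-\delta$, we have $|(\widehat h-h)(x)-(\widehat h-h)(x')|<\omega$ for all $x,x'\in S$.
\end{proposition}

\begin{remark}\label{rem:fixed}
Returning a maximizer of $\Est(\cX,\eps,\delta)$ gives a fixed design that satisfies \eqref{eq:worst} with $\eps$ in place of $\bar\eps$. Infinite arm sets are also covered. Lemma~\ref{lem:net} does not use finiteness, so one can first pass to the net with $u=\eps/8$ and then work at accuracy $\eps/2$.
\end{remark}

\subsection{Application to polynomially decaying misspecification}\label{sec:poly}

Let $\gamma_d=d^{-\alpha}$ with $\alpha>1/2$. Then $D(u)=\lceil u^{-1/\alpha}\rceil$ and $\ds(u)=\lceil u^{-2/(2\alpha-1)}\rceil$. In this subsection, constants may depend on $\alpha$, and $\widetilde O$ hides only powers of $\log(e/\eps)$.

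\begin{corollary}\label{cor:poly}
For any number of arms, Algorithm~\ref{alg:elim} and the fixed design of Remark~\ref{rem:fixed} have sample complexity
\[
\widetilde O\Big(\eps^{-2-e(\alpha)}+\eps^{-2-\frac2{2\alpha-1}}\log\frac1\delta\Big),\qquad
e(\alpha)=\begin{cases}\frac1\alpha+\frac2{2\alpha-1},&\frac12<\alpha\le1,\\[2pt]
\frac3{2\alpha-1},&1\le\alpha\le2,\\[2pt]
\frac2\alpha,&\alpha\ge2.\end{cases}
\]
For $\eps\le1/4$ and $\delta\le1/8$, in the worst case over arm sets and embeddings, this bound is optimal up to powers of $\log(e/\eps)$ among fixed designs for every $\alpha>1/2$, and among all algorithms for every $\alpha\ge2$.
\end{corollary}

Table~\ref{tab} compares the bounds. For example, at $\alpha=2$ the bound \eqref{eq:old} is unbounded in $K$, the net improves it to $\eps^{-19/6}$, and the minimax rate is $\eps^{-3}$. For $\alpha\le1$ the net already attains our upper bound, and the new statement is that no fixed design does better.

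\begin{table}[ht]
\centering
\caption{Worst-case sample complexity times $\eps^2$, at constant confidence and for large $K$, up to powers of $\log(e/\eps)$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
&$\frac12<\alpha\le1$&$1\le\alpha\le2$&$\alpha\ge2$\\
\midrule
Zhu et al.\ \cite{zhu}&$\ds\log K$&$\ds\log K$&$\ds\log K$\\
The same, after Lemma~\ref{lem:net}&$\ds D$&$\ds D$&$\ds D$\\
Theorem~\ref{thm:main}&$\ds D$&$\ds^{3/2}$&$D^2$\\
\midrule
Lower bound, fixed designs&$\ds D$&$\ds^{3/2}$&$D^2$\\
Lower bound, all algorithms&$\ds$&$D^2$&$D^2$\\
\bottomrule
\end{tabular}
\end{table}

The gain requires many arms. If $\log K\lesssim\min\{D,\sqrt{\ds}\}$, the computation in Appendix~\ref{app:poly} gives $H\asymp\ds\log K$, and the union bound loses nothing in the worst case.

\section{Lower bounds}\label{sec:lower}

In this section the noise is standard Gaussian. An algorithm is \emph{correct} if, for every $h\in\cF$, it stops almost surely and returns an $\eps$-optimal arm with probability at least $1-\delta$. Its \emph{cost} is the supremum over $h\in\cF$ of its expected number of pulls. A \emph{fixed design} is an algorithm that chooses all its pulls, possibly at random, before seeing any reward.

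\begin{theorem}\label{thm:lower}
Fix any profile with $\inf_d\sqrt d\,\gamma_d=0$. Let $\eps\le1/4$, $\delta\le1/8$ and $K\ge2\ds(\eps)$. Put $\Lambda=24+2\log_2\ds(\eps)$ and $u=4\Lambda\eps$. For each statement below there are a set of at most $K$ arms and embeddings $(\psi_d)$ for which it holds.
\begin{enumerate}
\item[(a)] Every correct fixed design has cost at least $H(u)/(64\Lambda\eps^2)$.
\item[(b)] Every correct algorithm has cost at least $\ds(u)\log(1/(4\delta))/(16\eps^2)$.
\item[(c)] Every correct algorithm has cost at least $\min\{D(4\eps),\lfloor\log_2K\rfloor\}^2/(64\eps^2)$.
\end{enumerate}
\end{theorem}

By parts (a) and (b) and Remark~\ref{rem:fixed}, the worst-case cost of the best fixed design is
\[
\eps^{-2}\big(H+\ds\log(1/\delta)\big)
\]
for every profile. This holds up to logarithmic factors, both in front and in the accuracy at which $H$ and $\ds$ are evaluated. None of these factors depends on $K$.

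\begin{remark}
Suppose that $d^2\gamma_d$ is nonincreasing. An admissible pair with $R>D$ has $\gamma_{R-1}\le u$, hence $m<(R-1)\gamma_{R-1}/u$ and $Rm\le2(R-1)^2\gamma_{R-1}/u\le2D^2$. Thus $H\le2D^2$. When $\log_2K\ge D$, parts (b) and (c) then show that \eqref{eq:worst} is optimal, in the same sense, among all algorithms.
\end{remark}

\section{Conclusion}\label{sec:conc}

Using all the embeddings together lowers the price of many arms from $\deff\log K$ to $H$, and $H$ is the right quantity for fixed designs. Two questions remain. First, for $\gamma_d=d^{-\alpha}$ with $1/2<\alpha<2$, we only know that the optimal adaptive exponent lies between $2+\max\{2/\alpha,2/(2\alpha-1)\}$ and $2+e(\alpha)$. Second, the matrices in Lemma~\ref{lem:comp} come from minimax problems over $\cF$, and we give no efficient way to compute them. Our results concern sample complexity only.

\appendix

\section{Supporting materials}\label{app:support}

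\subsection{Rounding and least squares}

We use the rounding theorem of Allen-Zhu et al.\ \cite{az}, as do \cite{fiez,zhu}, in the following form. There is an absolute constant $C_0$ such that, for every $\zeta\in[1/10,1/4]$, every design $\lambda$ and every integer $N\ge C_0d$, there are arms $x_1,\dots,x_N$, with repetitions allowed, satisfying
\begin{equation}\label{eq:round}
\|v\|_\lambda^2\le\frac{1+\zeta}N\sum_{i=1}^Nv(x_i)^2\qquad\text{for all }v\in V_d.
\end{equation}
If $A_d(\lambda)$ is singular, the theorem is applied within its range. The routine $\LS(d,\lambda,N)$ pulls these arms, observes $y_1,\dots,y_N$, and returns a minimizer of $\sum_i(v(x_i)-y_i)^2$ over $V_d$.

\begin{lemma}\label{lem:ls}
Let $\widehat v=\LS(d,\lambda,N)$, and let $v_h\in V_d$ satisfy $\|h-v_h\|_\infty\le\gamma_d$. Let $\varphi$ be a linear functional on $V_d$ with $\varphi(v)^2\le\tau\|v\|_\lambda^2$ for all $v$. Then $\varphi(\widehat v-v_h)=a+Z$, where $|a|\le\sqrt{(1+\zeta)\tau}\,\gamma_d$ and $Z$ is centered sub-Gaussian with variance proxy $(1+\zeta)\tau/N$.
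\end{lemma}

\begin{proof}
Let $E=\{(v(x_i))_{i\le N}:v\in V_d\}$. By \eqref{eq:round}, there is $c\in E$ with $\|c\|_2^2\le(1+\zeta)\tau/N$ and $\varphi(v)=\sum_ic_iv(x_i)$ on $V_d$. The fitted values are the orthogonal projection of $y$ on $E$, so $\varphi(\widehat v)=\sum_ic_iy_i$. Take $a=\sum_ic_i(h-v_h)(x_i)$ and $Z=\sum_ic_i(y_i-h(x_i))$, and note that $\|c\|_1\le\sqrt N\|c\|_2$.
\end{proof}

\subsection{Supporting lemmas}

We use the Gibbs variational formula
\begin{equation}\label{eq:gibbs}
\log\sum_zq_ze^{f(z)}=\max_\mu\Big\{\sum_z\mu_zf(z)-\KL(\mu\|q)\Big\},
\end{equation}
and its standard PAC-Bayesian consequence (see \cite{catoni}).

\begin{lemma}\label{lem:pac}
Let $(Z_z)$ be finitely many centered sub-Gaussian variables with variance proxy $\sigma^2$, not necessarily independent. Fix a distribution $q$ and $c\ge0$. With probability at least $1-\delta$, every distribution $\mu$ with $\KL(\mu\|q)\le c$ satisfies $|\sum_z\mu_zZ_z|\le\sigma\sqrt{2(c+\log(2/\delta))}$.
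\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Let $t=\sqrt{2(c+\log(2/\delta))}/\sigma$. By Markov's inequality, with probability at least $1-\delta$ we have $\sum_zq_ze^{\pm tZ_z}\le(2/\delta)e^{t^2\sigma^2/2}$ for both signs. Now apply \eqref{eq:gibbs} and divide by $t$.
\end{proof}

The next lemma is Pisier's logarithmic bound on the Gaussian $K$-convexity constant.

\begin{lemma}[{\cite[Chapter 2]{pisier}}]\label{lem:pisier}
Let $W$ be a normed space of dimension at most $n$, let $g$ be a standard Gaussian vector of any finite dimension, and let $\phi$ be a square-integrable $W$-valued function of $g$. Then, for an absolute constant $C_1$,
\[
\Big(\E\Big\|\sum_ig_i\,\E[g_i\phi(g)]\Big\|^2\Big)^{1/2}\le C_1\log(en)\,\big(\E\|\phi(g)\|^2\big)^{1/2}.
\]
\end{lemma}

\section{Omitted proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:net}}

Equip the bounded functions in $V_D$ with the uniform norm. The evaluations $v\mapsto v(x)$, $x\in S$, lie in the unit ball of the dual space, which has dimension at most $D$. Let $S^\circ$ index a maximal $u$-separated set of evaluations. Comparing volumes gives $|S^\circ|\le(1+2/u)^D\le(3/u)^D$. Let $M_0$ send $x$ to a point $x'\in S^\circ$ within dual distance $u$.

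Every $f\in\cF$ is within $u$ of some $v\in V_D$, and $\|v\|_\infty\le2$. Hence $|f(x)-f(x')|\le2u+|v(x)-v(x')|\le4u$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

Throughout this proof, all functions, and the sets $\cF$ and $V_d$, are restricted to $S$. Since $r<\ds$, we have $\gamma_r>u/\sqrt r>\gamma_{\ds}$. Put
\[
\mathsf K=C_1\log(2e\ds),\qquad s=\frac{2\mathsf K\gamma_r}b,\qquad\kappa=\frac{b^2}r\le1,\qquad I_0=\frac{sr}2\log\frac e\kappa .
\]
The number $I_0$ is of the order claimed in (c). Steps 1 and 2 prove the following Bayesian statement, and Steps 3 and 4 dualize it.

\medskip\noindent\textbf{Claim.} \emph{Let $f$ be a finitely supported random element of $\cF$, and let $\sigma^2=\max_{x\in S}\E f(x)^2$. There are a random variable $Y$ and a function $\widehat f$ of $Y$ such that}
\begin{equation}\label{eq:claim}
I(f;Y)\le I_0,\qquad\E\|f-\widehat f\|_\infty\le4b+\sqrt r\,\sigma .
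\end{equation}

\noindent\textbf{Step 1: A channel whose noise matches the posterior covariance.}
Choose $v\in V_r$ and $w\in V_{\ds}$ as functions of $f$, with $\|f-v\|_\infty\le\gamma_r$ and $\|f-w\|_\infty\le\gamma_{\ds}$. If $v$ is constant, take $Y$ constant and $\widehat f=v$. Otherwise write $v=\E v+\Psi\theta$, where $\theta\in\R^n$ is a function of $v$ with mean zero and identity covariance, and $1\le n\le r$. Row $x$ of $\Psi$ has squared Euclidean norm $\mathrm{Var}(v(x))\le4$.

Let $g\sim N(0,I_n)$ be independent of $f$. For an invertible $n\times n$ matrix $A$, put
\[
Y=A\theta+g,\qquad\widehat\theta=\E[\theta\mid Y],\qquad\widetilde\theta=\theta-\widehat\theta,\qquad\Sigma=\E[\widetilde\theta\widetilde\theta^\top],\qquad\mathcal I(A)=I(\theta;Y)=I(f;Y).
\]
We need the identity $\nabla\mathcal I(A)=A\Sigma$ of \cite{pv}, and recall its proof. The density $p_A$ of $Y$ is a finite Gaussian mixture, and $\mathcal I(A)=-\E\log p_A(A\theta+g)$ up to an additive constant. The derivative through the subscript of $p_A$ has mean zero, and $\nabla_y\log p_A(Y)=A\widehat\theta-Y$. Therefore $\nabla\mathcal I(A)=\E[(Y-A\widehat\theta)\theta^\top]=A\Sigma$.

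Now choose $A$ to minimize
\[
\Phi(A)=\mathcal I(A)-s\log|\det A|+\frac\kappa2\|A\|_F^2
\]
over invertible matrices. A minimizer exists, because $\mathcal I$ is continuous and nonnegative and the sum of the other two terms has compact sublevel sets. Stationarity reads $A\Sigma-sA^{-\top}+\kappa A=0$. With $\Gamma=\Sigma+\kappa I_n$, this is
\begin{equation}\label{eq:match}
\Gamma^{-1}=A^\top A/s .
\end{equation}

To bound the information, compare $A$ with $\sqrt sI_n$. The Gaussian capacity bound gives $\mathcal I(\sqrt sI_n)\le sn/2$, so
\[
\Phi(A)\le\frac{sn}2(1-\log s+\kappa).
\]
Each squared singular value $t$ of $A$ contributes $-\frac s2\log t+\frac\kappa2t\ge\frac s2(1-\log(s/\kappa))$ to $\Phi(A)-\mathcal I(A)$. Subtracting, we get $\mathcal I(A)\le\frac{sn}2(\kappa+\log(1/\kappa))\le I_0$.

\medskip\noindent\textbf{Step 2: The reconstruction.}
Let $\eta=w-v$. It lies in $W=V_r+V_{\ds}$, which has dimension at most $2\ds$, and $\|\eta\|_\infty\le2\gamma_r$. Put $B=\E[\eta\widetilde\theta^\top]$ and $G=\E[w\widetilde\theta^\top]$. Since $\E[v\widetilde\theta^\top]=\Psi\Sigma$, we have $G=\Psi\Sigma+B$. Define
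\[
\widehat f=\E v+\Psi\widehat\theta-s^{-1}BA^\top(Y-A\widehat\theta).
\]
Using $Y-A\widehat\theta=A\widetilde\theta+g$, \eqref{eq:match} and $\Psi\Gamma+B=G+\kappa\Psi$, we obtain
\begin{equation}\label{eq:four}
f-\widehat f=(f-v)+G\Gamma^{-1}\widetilde\theta+\kappa\Psi\Gamma^{-1}\widetilde\theta+s^{-1}BA^\top g .
\end{equation}
We bound the expected uniform norm of each term. The first is at most $\gamma_r\le b$.

For the second, let $z=\Gamma^{-1/2}\widetilde\theta$, so that $\E[zz^\top]\preceq I_n$. Row $x$ of $G\Gamma^{-1/2}$ is $\E[w(x)z^\top]$. By Cauchy--Schwarz, its Euclidean norm is at most $(\E w(x)^2)^{1/2}\le\sigma+\gamma_{\ds}$. Since $\E\|z\|_2\le\sqrt r$, the second term contributes at most $\sqrt r\,\sigma+b$.

For the third, $\E\|\Gamma^{-1}\widetilde\theta\|_2^2=\mathrm{tr}(\Sigma\Gamma^{-2})\le n/(4\kappa)$. The rows of $\Psi$ have norm at most $2$, so this term contributes at most $\sqrt{r\kappa}=b$.

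For the fourth, let $\widehat\eta=\E[\eta\mid Y]$. Conditioning on $Y$ twice, and then using that $g$ is independent of $\eta$, we find
\[
\E[\widehat\eta\,g^\top]=\E[\widehat\eta\,(Y-A\widehat\theta)^\top]=\E[\eta\,(Y-A\widehat\theta)^\top]=\E[\eta\,(A\widetilde\theta+g)^\top]=BA^\top .
\]
The function $\phi(g)=\E[\widehat\eta\mid g]$ takes values in $W$, has uniform norm at most $2\gamma_r$, and satisfies $\E[\phi(g)g^\top]=BA^\top$. Lemma~\ref{lem:pisier} in $(W,\|\cdot\|_\infty)$ gives $\E\|BA^\top g\|_\infty\le2\mathsf K\gamma_r=sb$. So the fourth term contributes at most $b$. This proves the Claim.

\medskip\noindent\textbf{Step 3: Removing the prior.}
In the setting of the Claim, let $\widehat x$ maximize $\widehat f$. Then $I(f;\widehat x)\le I_0$ and
\[
\E[\max f-f(\widehat x)]\le8b+2\sqrt r\,\sigma\le9b+\frac rb\sigma^2 .
\]
Put $\beta=I_0/b$. For distributions $q,\lambda$ on $S$, define
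\[
U(q,\lambda;f)=\max f-\frac1\beta\log\sum_zq_ze^{\beta f(z)}-\frac rb\|f\|_\lambda^2 .
\]
Let $q$ be the law of $\widehat x$, and let $\lambda$ be a point mass at an arm attaining $\sigma^2$. Apply \eqref{eq:gibbs} with $\mu$ the conditional law of $\widehat x$ given $f$, and average:
\[
\E\,\frac1\beta\log\sum_zq_ze^{\beta f(z)}\ge\E f(\widehat x)-\frac{I(f;\widehat x)}\beta\ge\E f(\widehat x)-b .
\]
Hence $\E\,U(q,\lambda;f)\le10b$.

This expectation is continuous and convex in $(q,\lambda)$, which ranges over a compact convex set, and it is affine in the law of $f$. By the minimax theorem \cite{sion}, a single pair $(q,\lambda)$ satisfies
\begin{equation}\label{eq:U}
U(q,\lambda;f)\le10b\qquad\text{for all }f\in\cF .
\end{equation}

\noindent\textbf{Step 4: Linearization.}
Fix this pair and an arm $x\in S$. For $f,f'\in\cF$ and a distribution $\mu$ on the support of $q$, let
\[
U_x(\mu,f';f)=f(x)-\sum_z\mu_zf(z)-\frac{2r}b\langle f',f\rangle_\lambda+\frac{\KL(\mu\|q)}\beta+\frac rb\|f'\|_\lambda^2 .
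\]
For each $f$, choosing $f'=f$ and the optimal $\mu$ in \eqref{eq:gibbs} gives $U_x\le U(q,\lambda;f)\le10b$. The function $U_x$ is continuous, convex in $(\mu,f')$ and affine in $f$, and all domains are compact and convex. A second application of the minimax theorem gives $(\mu_x,f_x)$ with $U_x(\mu_x,f_x;f)\le10b$ for all $f\in\cF$.

Define $M(x,\cdot)=\mu_x$ and $Tf(x)=\frac{2r}b\langle f_x,f\rangle_\lambda$. Dropping the two nonnegative terms of $U_x$ and using $\cF=-\cF$ gives (a). Taking $f=0$ gives $\|f_x\|_\lambda^2\le10b^2/r$ and $\KL(\mu_x\|q)\le10I_0$. The first inequality implies (b) by Cauchy--Schwarz, and the second is (c). \qed

\subsection{Proof of Proposition~\ref{prop:est}}

The proof has three steps: properties of the ladder, the error bound, and the count of pulls. The quantities $D,\ds,L,H$ are evaluated at $u=\omega/2000$.

\medskip\noindent\textbf{Step 1: The ladder.}
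Each $r_j$ with $j\le J$ is a record, so $\gamma_{r_j}\le D\gamma_D/r_j\le uD/r_j$. Also $\sqrt{r_j}\,\gamma_{\ds}\le u\sqrt{r_j/\ds}$ and $b_j\le u\le1$. Hence Lemma~\ref{lem:comp} applies to $(r_j,b_j)$. The numbers $r_1,\dots,r_J$ lie in distinct dyadic intervals. This gives $J\le1+\log_2\ds\le2L$ and
\begin{equation}\label{eq:sumb}
\sum_{j=1}^Jb_j\le u\Big(2+\Big(1+\sum_{i\ge0}2^{-i/2}\Big)+1\Big)\le8u .
\end{equation}

We next show that the capacities computed in line 2 satisfy
\begin{equation}\label{eq:key}
r_{j+1}\,c_j\le CL^3H\qquad(0\le j\le J).
\end{equation}
For $j=0$, put $m=\min\{D,\lfloor\log_2K\rfloor\}$. We have $r_1\le2D$, because either $D$ is a record or $D=\ds$. Also $c_0\le\log|S^\circ|\le2Lm$. The pair $(D,m)$ is admissible, so \eqref{eq:key} holds.

For $j\ge1$, let $R$ be the smallest record above $r_j$, or $R=\ds$ if $j=J$. In the first case $R$ and $r_{j+1}$ lie in the same dyadic interval, so in both cases $r_{j+1}\le2R$. Since $r_j$ is the last record below $R$,
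\[
t:=\frac{r_j\gamma_{r_j}}u=\min_{D\le i<R}\frac{i\gamma_i}u .
\]
We have $t\le D$, and $t>\sqrt{r_j}\ge1$ because $r_j<\ds$. Put $m=\min\{\lceil t\rceil-1,\lfloor\log_2K\rfloor\}$. Then $1\le m<t\le R$ and $\min\{t,\log K\}\le2m$.

The pair $(R,m)$ is admissible. Indeed, $\gamma_i>u$ for $i<D$, while for $D\le i<R$ we have both $\gamma_i\ge ut/i>um/i$ and $\gamma_i>u/\sqrt i$. So $Rm\le H$.

Finally, $b_j\ge u/(2L)$ and $r_j/b_j^2\le\ds/u^2$. Lemma~\ref{lem:comp}(c) therefore gives $c_j\le\min\{CL^3t,\log K\}\le CL^3m$, which proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 2: The error.}
This step covers the direct plan as well, for which $h-P_0h=0$ and the sums are empty. Since $\sum_{j=1}^pP_{j-1}(h-M_jh)=P_0h-P_ph$, we have on $S$
\begin{equation}\label{eq:err}
\widehat h-h=P_p(\widehat v_0-h)+\sum_{j=1}^pP_{j-1}T_j(\widehat v_j-h)-(h-P_0h)-\sum_{j=1}^pP_{j-1}(h-M_jh-T_jh).
\end{equation}
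Stochastic matrices contract the uniform norm. So the last two terms together have norm at most $4u+10\sum_jb_j$. Every row of $P_j$ is a mixture of rows of $M_j$, so $\capa(P_j)\le c_j$ by convexity of the divergence.

\emph{The corrections.} Fix $1\le j\le p$, and let $w\in V_{\ds}$ be within $\gamma_{\ds}$ of $h$. For $z\in S^\circ$, Lemma~\ref{lem:comp}(b) gives $|T_j(w-h)(z)|\le\sqrt{40r_j}\,\gamma_{\ds}$. Apply Lemma~\ref{lem:ls} to the functional $v\mapsto T_jv(z)$. It follows that $T_j(\widehat v_j-h)(z)=a_z+Z_z$, where
\[
|a_z|\le(\sqrt{40}+\sqrt{50})\sqrt{r_j}\,\gamma_{\ds}\le14b_j
\]
and $Z_z$ has variance proxy $50r_j/N_j$. Apply Lemma~\ref{lem:pac} to the rows of $P_{j-1}$. With probability at least $1-\delta/(2J)$,
\[
\|P_{j-1}Z\|_\infty\le\sqrt{100\,r_j(c_{j-1}+\ell+\log J)/N_j}\le b_j .
\]
By a union bound and \eqref{eq:sumb}, with probability at least $1-\delta/2$ the last three terms of \eqref{eq:err} have total norm at most $4u+25\cdot8u=204u$.

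\emph{The surrogate rewards.} For $z,z'\in S$, apply Lemma~\ref{lem:ls} to the functional $v\mapsto v(z)-v(z')$ on $V_d$. This gives
\[
(\widehat v_0-h)(z)-(\widehat v_0-h)(z')=a_{zz'}+Z_{zz'},\qquad|a_{zz'}|\le\big(2+\sqrt{(1+\zeta)\tau}\big)\gamma_d\le\omega/2,
\]
where the last inequality uses $d=\deff(4\omega)$. The variable $Z_{zz'}$ has variance proxy $5\tau/(4N_0)$.

The difference of $P_p(\widehat v_0-h)$ between $x$ and $x'$ is the average of $a_{zz'}+Z_{zz'}$ under $P_p(x,\cdot)\otimes P_p(x',\cdot)$. If $q$ attains the capacity of $P_p$, all these product measures are within divergence $2c_p$ of $q\otimes q$. By Lemma~\ref{lem:pac}, with probability at least $1-\delta/2$, all the averaged noise terms are at most
\[
\sqrt{\frac{5\tau(2c_p+\ell)}{2N_0}}\le\frac\omega4
\]
in absolute value. On the intersection of the two events, every difference of $\widehat h-h$ is at most $3\omega/4+408u<\omega$.

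\medskip\noindent\textbf{Step 3: The number of pulls.}
The direct plan uses at most $C(\omega^{-2}\tau(\ell+\log K)+d)$ pulls.

Consider the plan of line 3. For $1\le j\le p$ we have $\ell<c_{j-1}$. By \eqref{eq:key}, $r_j\le\ds\le H$ and $b_j\ge u/(2L)$, we get $N_j\le CL^5H/u^2$. There are at most $2L$ such terms.

It remains to bound $N_0$. If $c_p\le\ell$, then $N_0\le C(\omega^{-2}\tau\ell+d)$. Otherwise $p=J$. Since $d\le\ds(4\omega/34)\le\ds=r_{J+1}$, \eqref{eq:key} gives $\tau c_J\le4r_{J+1}c_J\le CL^3H$.

So the plan of line 3 uses at most $C(\omega^{-2}\tau\ell+\omega^{-2}L^6H+d)$ pulls. The algorithm takes the cheaper plan, and both plans are determined before any reward is seen. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: The error probability.} Each round uses fresh pulls, so Proposition~\ref{prop:est} applies conditionally on $S_k$. Its conclusion holds in every round with probability at least $1-\sum_k\delta/(2k^2)\ge1-\delta$. We work on this event.

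\medskip\noindent\textbf{Step 2: Correctness.} Suppose $x_\star\in S_k$. For every $x\in S_k$ we have $\widehat h(x)-\widehat h(x_\star)<2^{-k}$, so $x_\star\in S_{k+1}$. Every $x\in S_{k+1}$ satisfies
\[
\Delta_x<\widehat h(x_\star)-\widehat h(x)+2^{-k}<2^{1-k}.
\]
Thus an early stop returns $x_\star$, and a complete run returns an $\eps$-optimal arm.

Let $n=\lceil\log_2(2/\bar\eps)\rceil$. If $\bar\eps=\eps$, the loop has at most $n$ rounds. Otherwise $2^{1-n}\le\bar\eps\le\Delta_{\min}$, and only $x_\star$ can survive round $n$. In both cases at most $n$ rounds are run.

\medskip\noindent\textbf{Step 3: Sample complexity.} All arms in $S_k$ have $\Delta_x\le2^{2-k}$; for $k=1$ this follows from $|h|\le1$. Use the design attaining $\rho_k$ and the triangle inequality through $\psi_{d_k}(x_\star)$. This gives $\tau_{d_k}(S_k)\le4\cdot2^{4-2k}\rho_k$. Summing the bound of Proposition~\ref{prop:est} over $k\le n$ proves \eqref{eq:new}.

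For $k\le n$ we have $\rho_k\le4^kd_k$, $d_k\le\deff(\bar\eps)$ and $u_k\ge\bar u$. Also $\sum_{k\le n}4^k\le C\bar\eps^{-2}$. By \eqref{eq:Hbounds}, $\deff(\bar\eps)\log(2n^2)\le CL(\bar u)H(\bar u)$. These facts give \eqref{eq:worst}. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}\label{app:poly}

Let $u\le1$, and first ignore the constraint $2^m\le K$; it is inactive when $\log_2K\ge D$. The largest product among admissible pairs with $R\le D$ is $D^2$. For $D<R\le\ds$, the pair $(R,m)$ is admissible exactly when
\[
m<t(R):=\min_{D\le d<R}d^{1-\alpha}/u .
\]
Since $t(R)>1$, the largest such $m$ is within a factor $2$ of $t(R)$.

If $\alpha\le1$, then $t(R)=D^{1-\alpha}/u\asymp D$, and the largest product is of order $\ds D$. If $\alpha\ge1$, then $R\,t(R)\asymp R^{2-\alpha}/u$. For $\alpha\le2$ this is largest at $R=\ds$, where it is of order $\ds^{3/2}$. For $\alpha\ge2$ it is largest at $R\asymp D$, where it is of order $D^2$. In all cases the largest product is of order $u^{-e(\alpha)}$.

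Hence $H(u)\lesssim u^{-e(\alpha)}$ for every $K$, with equality of orders for large $K$. Also $L(u)\lesssim\log(e/u)$. The upper bound follows from \eqref{eq:worst} and Remark~\ref{rem:fixed}. The lower bounds follow from Theorem~\ref{thm:lower}, in which $\Lambda\lesssim\log(e/\eps)$: use (a) and (b) for fixed designs, and (b) and (c) for $\alpha\ge2$. \qed

\section{Omitted proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

We define a family of instances, embed it with the prescribed errors, and then apply two change-of-measure arguments.

\medskip\noindent\textbf{Step 1: The instances.}
Let $a=4\eps\le1$. Given $1\le m\le R$, put $\nu=\lfloor R/m\rfloor\ge R/(2m)$ and $\cX=[\nu]\times\{\pm1\}^m$. We call $\{i\}\times\{\pm1\}^m$ the $i$-th block. For $j\in[\nu]$ and $\vartheta\in\{\pm1\}^m$, let
\[
h_{j,\vartheta}(i,z)=a\,\mathbf 1\{i=j\}\,\langle\vartheta,z\rangle/m .
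\]
An arm $(i,z)$ is $\eps$-optimal for $h_{j,\vartheta}$ exactly when $i=j$ and $z$ differs from $\vartheta$ in at most $m/8$ coordinates.

\medskip\noindent\textbf{Step 2: The embeddings.}
Suppose that $(R,m)$ is $u$-admissible. Then $R\le\ds(u)\le\ds(\eps)$, so $24+2\log_2R\le\Lambda$. We construct embeddings for which every $h_{j,\vartheta}$ belongs to $\cF$.

For $d\ge R$, the functions $h_{j,\vartheta}$ span a space of dimension $\nu m\le d$, so they can be represented exactly. For $d<R$, put $\mu=\max\{m/d,d^{-1/2}\}$. By admissibility and $u=a\Lambda$, it suffices to achieve error $a\Lambda\min\{1,\mu\}$. If $\mu\ge1/2$, the zero function does so.

Assume $\mu<1/2$, and let $n=m\lceil\sqrt d/m\rceil$. Then
\[
\sqrt d\le n\le m+\sqrt d\le2d\mu<d,\qquad Q:=\lfloor d/n\rfloor\ge d/(2n).
\]
Draw words $w_1,\dots,w_\nu\in[Q]^n$ independently and uniformly, and put $t=6n/Q+2\log_2R$. Two given words agree in at least $t$ positions with probability at most
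\[
\Big(\frac{en}{Q\lceil t\rceil}\Big)^{\lceil t\rceil}\le2^{-t}\le R^{-2}.
\]
There are fewer than $R^2$ pairs. So we can fix words such that any two agree in fewer than $t$ positions. Note that
\[
\frac tn\le\frac{12n}d+\frac{2\log_2R}{\sqrt d}\le\Lambda\mu .
\]

Let $\pi:[n]\to[m]$ take each value $n/m$ times. Define
\[
\psi_d(i,z)=\big(z_{\pi(l)}\,\mathbf 1\{w_i(l)=c\}\big)_{l\in[n],\,c\in[Q]},
\]
padded with zeros to length $d$. With the parameter $\theta=\frac an\psi_d(j,\vartheta)$ we get
\[
\langle\psi_d(i,z),\theta\rangle=\frac an\sum_{l=1}^n\mathbf 1\{w_i(l)=w_j(l)\}\,\vartheta_{\pi(l)}z_{\pi(l)} .
\]
For $i=j$ this equals $h_{j,\vartheta}(i,z)$. For $i\ne j$ its absolute value is at most $at/n\le a\Lambda\mu$, as required.

\medskip\noindent\textbf{Step 3: The cost of one block.}
Suppose that all $h_{j,\vartheta}$ belong to $\cF$, and consider a correct algorithm of finite cost. Let $\mathcal N_j$ be its number of pulls in block $j$, and let $\widehat z$ be the second component of its output. Under $h_{j,\vartheta}$, the expected Hamming distance between $\widehat z$ and $\vartheta$ is at most $m/8+\delta m\le m/4$.

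Fix $j$ and average over $\vartheta$ and over the coordinates, as in Assouad's method. We find $\vartheta,\vartheta'$ that differ in a single coordinate and whose two error probabilities in that coordinate sum to at most $1/2$. The two laws of the output then have total variation distance at least $1/2$. By Pinsker's inequality their divergence is at least $1/2$.

The two reward functions differ by $2a/m$ in absolute value on block $j$ and agree elsewhere. By the divergence decomposition for stopping times \cite{kcg}, the divergence is at most $2a^2m^{-2}\,\E_{j,\vartheta}\mathcal N_j$. Hence for every $j$ there is a $\vartheta$ with
\begin{equation}\label{eq:block}
\E_{j,\vartheta}\,\mathcal N_j\ge\frac{m^2}{4a^2}=\frac{m^2}{64\eps^2}.
\end{equation}

\noindent\textbf{Step 4: The three statements.}

(a) Let $(R,m_0)$ attain $H(u)$, and put $m=\max\{1,m_0-\lceil\log_2R\rceil\}$. The pair $(R,m)$ is admissible. The number of arms is at most $R2^m\le\max\{2R,2^{m_0}\}\le K$, and $m_0\le m(2+\log_2R)\le m\Lambda/2$. For a fixed design, $\E\mathcal N_j$ does not depend on the instance. Summing \eqref{eq:block} over the blocks shows that the cost is at least
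\[
\frac{\nu m^2}{64\eps^2}\ge\frac{Rm}{128\eps^2}\ge\frac{H(u)}{64\Lambda\eps^2}.
\]

(b) Take the admissible pair $(R,m)=(\ds(u),1)$, which gives $2R\le K$ arms. Run a correct algorithm on the zero function, which belongs to $\cF$, and let $\mathcal N$ be its total number of pulls. Some block $j$ has $\E_0\mathcal N_j\le\E_0\mathcal N/R$. One of its two arms, say $(j,\vartheta)$, is returned with probability at most $1/2$. Under $h_{j,\vartheta}$ this arm is the only $\eps$-optimal one, so it is returned with probability at least $1-\delta$. The divergence decomposition and data processing give
\[
\frac{a^2}2\cdot\frac{\E_0\mathcal N}R\ge\frac12\log\frac1\delta-\log2=\frac12\log\frac1{4\delta},
\]
which is the claim.

(c) Take $R=m=\min\{D(4\eps),\lfloor\log_2K\rfloor\}$, so that there is one block of $2^m\le K$ arms. For $d\ge m$ the functions $h_{1,\vartheta}$ are represented exactly. For $d<m$ we have $\gamma_d>4\eps=a$, so the zero function is a valid approximation. Thus all $h_{1,\vartheta}$ belong to $\cF$, and \eqref{eq:block} is the claim. \qed

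\end{document}
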